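\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{invariant}{Invariant}
\newcommand{\eps}{\epsilon}
\newcommand{\Dia}{\mathit{Dia}}
\newcommand{\Time}{\mathit{Time}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Beating Factor Three over Sliding Windows\\ in Unconditional and Matrix Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A sliding window algorithm reads a stream of points once and describes the $N$ newest ones from a small memory. Kim's bridge-point algorithm approximates their $1$-center radius and their diameter within $3+\eps$, keeping $O(1)$ time-stamped points per distance scale. The factor $3$ has since been lowered in Euclidean space, but Kim's analysis is valid in every norm.

We study what a smaller factor costs in other norms. Fix $2<\rho<3$ and assume that the range of distances is known. In every unconditional norm on $\R^d$, the diameter can be $\rho$-approximated deterministically with $d^{\rho/(\rho-2)+o(1)}$ time-stamped points per scale. In some unconditional norms, every randomized algorithm needs $d^{\rho/(\rho-2)-o(1)}\log N$ bits. For unitarily invariant norms on $d\times d$ matrices, $d^{O(1/(\rho-2))}$ points per scale suffice, and the spectral norm needs $d^{\Omega(1/(\rho-2))}$ bits. For the $1$-center radius in the mixed norm $\ell_1(\ell_\infty)$, every factor below $3$ needs $\Omega(d\log N/\log d)$ bits. The lower bounds hold for $N$ between a polynomial in $d$ and $2^d$, and do not restrict what the algorithm stores.
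\end{abstract}

\section{Introduction and problem statement}

The diameter and the radius of the smallest enclosing ball are the two basic measures of how far a data set is spread. When the data is a stream and only recent items matter, we want to maintain them over a window of the last $N$ items without storing the window.

Kim~\cite{kim} gave a short algorithm for this task. For a guess $\gamma$, it either finds two points of the window at distance more than $\gamma$, or covers the window by two balls of radius $\gamma$ whose centers are at most $\gamma$ apart. One of the centers, the \emph{bridge point}, may have expired. The ball of radius $1.5\gamma$ around the midpoint of the centers then contains the window. The result is stated for Euclidean space, but it uses only midpoints and the triangle inequality. It therefore gives the factor $3+\eps$ for both measures in every norm, with a number of points that does not depend on the dimension.

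We ask how far this factor can be improved in two standard classes of norms. \emph{Unconditional norms} depend only on the absolute values of the coordinates. They include the weighted $\ell_p$, Orlicz, top-$k$ and mixed norms. \emph{Unitarily invariant norms} depend only on the singular values of a matrix. They include the spectral, trace, Schatten and Ky Fan norms.

\subsection{Previous Work}

\textbf{Euclidean space}.
In fixed dimension, the diameter of a window can be approximated within $1+\eps$~\cite{fkz,cs}. In high dimension, Blank et al.~\cite{blank} obtained $1+\sqrt3+\eps$ for the diameter and the $1$-center. Giliberti, Hajiaghayi and Monemizadeh~\cite{ghm-meb} showed that the optimal factor for the $1$-center, with memory independent of $N$ and polynomial in the dimension, is $2/\sqrt e$. This settles how far Kim's factor can be lowered in Euclidean space. The improvements rely on Euclidean geometry.\\
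\textbf{General metrics}.
Kim's algorithm extends the $(3+\eps)$-approximation for the diameter by Cohen-Addad, Schwiegelshohn and Sohler~\cite{css}. They proved that a factor below $3$ requires $\Omega(N^{1/3})$ points. Giliberti, Hajiaghayi and Monemizadeh~\cite{ghm-k} proved that the corresponding threshold for $k$-center, $k\ge2$, is $4$. Both lower bounds are in an oracle model, where distances are available only between stored points. They do not apply to an algorithm that knows the norm and can read coordinates.

To our knowledge, no factor below $3$ was known for either of our two classes with memory polynomial in the dimension and independent of $N$.

\subsection{Detailed Comparison with~\cite{kim} and~\cite{css}}

Kim's bound $3\gamma$ on the diameter is the length of a path of three steps, and the middle step crosses from the bridge point to a point of the window. We replace the two ends of this step by a distribution on older points and a distribution on newer points. In an unconditional norm the step is almost free when the two distributions nearly agree in every single coordinate, even if all the points are far apart. We find such distributions with harmonic weights. The inequality behind this is a discrete form of the classical exponential integrability of the Hilbert transform~\cite{zygmund}. We give an elementary proof, since its constant determines our exponent.

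For matrices we use sequences with separated convex hulls, which go back to James~\cite{james}. We bound their length using Cotlar's identity~\cite{cotlar}, in the manner of Gohberg and Krein~\cite{gk}, and a count of rounded sorted vectors like that of Andoni et al.~\cite{annrw}.

The lower bounds of~\cite{css,ghm-k} cut the stream into groups and hide one special point in one group. We follow this plan. Our task is to fit many more than $d$ groups into $d$ coordinates. We arrange the groups in a tree and reveal the identity of the special point piece by piece, after it has passed. A tree whose relevant branches are revealed late also appears in~\cite{ghm-meb}. The last step of our proof is the standard augmented indexing argument; see~\cite{mnsw}.

\subsection{Our Contribution}

Fix $2<\rho<3$. Our algorithms are deterministic and assume a known range of distances. Our lower bounds hold for randomized algorithms, for large $d$, and for $d^C\le N\le2^d$, where $C$ depends only on $\rho$.

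For the diameter in unconditional norms, our upper and lower bounds have the same exponent,
\[
\frac{\rho}{\rho-2}.
\]
For any $\theta$ above this value, $O(d^\theta)$ time-stamped points per scale suffice in every such norm (Theorem~\ref{thm:upper}). For any $\theta$ below it, some such norm requires $d^\theta\log N$ bits, the size of $d^\theta$ time stamps (Theorem~\ref{thm:lower}). The exponent exceeds $3$ throughout the range. Thus the cost jumps at Kim's factor: above it a constant number of points per scale is enough, and below it more than $d^3$ bits are needed.

For the $1$-center problem in the mixed norm $\ell_1(\ell_\infty)$, every factor below $3$ requires $\Omega(d\log N/\log d)$ bits (Theorem~\ref{thm:mixed}). In this norm, Kim's factor is optimal among algorithms that keep a dimension-free number of time-stamped points of bounded precision per scale.

For the diameter in unitarily invariant norms, the worst-case exponent is $\Theta(1/(\rho-2))$, and the spectral norm attains it (Theorem~\ref{thm:matrix}). In both classes, then, polynomial memory achieves every factor above $2$ for the diameter, and in the worst case it does not achieve the factor $2$.

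The upper bounds count points and the lower bounds count bits. For coordinates of $O(\log d)$ bits and a polynomial range of distances, Theorems~\ref{thm:upper} and~\ref{thm:lower} agree in bits up to $d^{o(1)}$ when $N=2^d$. For polynomial $N$ they leave a gap of $d^{1+o(1)}$, the size of one point.

\section{Preliminaries}

Points of a known normed space arrive one at a time, and $\Time(p)$ is the position of $p$ in the stream. The window $P_N$ consists of the last $N$ points, which are called \emph{alive}. We write $\Dia(P_N)$ for its diameter. Its $1$-center radius is the least radius of an enclosing ball, with the center anywhere in the space. All nonzero distances in the stream lie in $[1,\alpha]$ for a known $\alpha$.

A \emph{$\rho$-approximation} of a quantity $V$ is a number in $[V,\rho V]$. A randomized algorithm must be correct with probability at least $2/3$ at each fixed time of each fixed stream. Memory means the information kept between arrivals. In the lower bounds, the clock and the random bits are free.

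A norm on $\R^d$ is \emph{unconditional} if changing signs of coordinates preserves it. Equivalently, $|u|\le|v|$ coordinatewise implies $\|u\|\le\|v\|$. A norm on real $d\times d$ matrices is \emph{unitarily invariant} if $\|UAV\|=\|A\|$ for all orthogonal $U,V$. We write $\log$ for the binary logarithm and $H_k=1+\frac12+\dots+\frac1k$.

\section{The Diameter Problem in Unconditional Norms}
\label{sec:upper}

We first give an algorithm for an arbitrary norm, assuming that every long sequence of points has a bridge in the following sense. We then determine how long the sequence must be.

\begin{definition}
Let $z_1,\dots,z_T$ have pairwise distances at most $1$. A \emph{$\rho$-bridge} consists of an index $1<k<T$ and a nonempty set $W\subseteq\{z_{k+1},\dots,z_T\}$ with the following property. If $x$ is within distance $1$ of each of $z_1,\dots,z_{k-1}$, and $y$ is within distance $1$ of each point of $W$, then $\|x-y\|\le\rho$.
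\end{definition}

Suppose that every such sequence of length $T$ has a $\rho$-bridge with $|W|\le w$, where $\rho\ge1$ is a constant. For a guess $\gamma$, the procedure $\mathit{Test}(\gamma)$ divides the stream into \emph{epochs}. It keeps a list $(z_1,W_1),(z_2,W_2),\dots$ for the current epoch. The \emph{samples} $z_k$ are stream points in order of arrival, and each $W_k$ is a set of stream points called \emph{witnesses}. It also keeps a \emph{frozen set} from the previous epoch and at most one \emph{recorded pair}. Everything is initially empty. A new point $p$ is processed as follows.

\begin{enumerate}
\item Compare $p$ with all samples, witnesses and frozen points. Among the pairs found at distance more than $\gamma$ and the recorded pair, record one whose older point is newest.
\item If $p$ is at distance more than $\gamma$ from a current sample or witness, start a new epoch: replace the frozen set by the union of the sets $W_k$, and empty the list.
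\item Append $(p,\{p\})$ to the list.
\item If the list has length $T$, find a $\rho$-bridge $(k,W)$ for the samples, with $\gamma$ as the unit of length. Replace $W_{k+1}$ by $W$ and delete entry $k$.
\end{enumerate}

By step 2 the samples are pairwise within $\gamma$, so step 4 is possible.

\begin{invariant}\label{inv}
Let $x$ be a point of the current epoch, and let $z_k$ be the first sample that is no older than $x$. Then no point of $W_k$ is older than $x$, and every $y$ within $\gamma$ of all points of $W_k$ satisfies $\|x-y\|\le\rho\gamma$.
\end{invariant}

\begin{proof}
Step 3 establishes the claim for the new point. Step 4 affects only the points $x$ with $\Time(z_{k-1})<\Time(x)\le\Time(z_{k+1})$. When such a point arrived, $z_1,\dots,z_{k-1}$ were already samples, so it is within $\gamma$ of each of them. The claim now follows from the definition of a bridge. \qed
\end{proof}

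\begin{lemma}\label{lem:reduction}
Under the assumption above, for every $0<\delta\le1$ the diameter can be $(1+\delta)\rho$-approximated with $O(Tw\delta^{-1}\log(2\alpha))$ time-stamped points.
\end{lemma}

\begin{proof}
Suppose that $\mathit{Test}(\gamma)$ has no alive recorded pair. Then step 1 has never found two currently alive points at distance more than $\gamma$. We claim that $\Dia(P_N)\le\rho\gamma$.

The window lies within the last two epochs, since otherwise the pair that ended the previous epoch would be alive. Let $x,y$ be alive, with $x$ older. When $y$ arrived, the witnesses given for $x$ by Invariant~\ref{inv} were current or frozen, so $y$ was compared with them. They are alive, because they are no older than $x$. Hence they are all within $\gamma$ of $y$, and $\|x-y\|\le\rho\gamma$.

Run $\mathit{Test}(\gamma)$ for all powers $\gamma$ of $1+\delta$ in $[1/(2\rho),\alpha]$. If $\Dia(P_N)>0$, one of them satisfies $\rho\gamma<\Dia(P_N)\le(1+\delta)\rho\gamma$, and it has an alive recorded pair. We output $(1+\delta)\rho$ times the largest distance of an alive recorded pair, or $0$ if there is none. \qed
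\end{proof}

Next we construct bridges. Let $T=3n$ and $n<k\le2n$. Define probability distributions on the indices before and after $k$ by
\[
\mu_k(j)=\frac1{(k-j)H_{k-1}}\quad(1\le j<k),\qquad
\nu_k(j)=\frac1{(j-k)H_{T-k}}\quad(k<j\le T).
\]
Both $k-1$ and $T-k$ lie in $[n,2n-1]$, so
\begin{equation}\label{eq:harmonic}
H_{k-1}\ge\ln n\qquad\text{and}\qquad|H_{k-1}-H_{T-k}|\le1.
\end{equation}

\begin{lemma}\label{lem:balance}
Let $n\ge2$ and $0<\delta\le1/4$. For any $F$ sequences in $[0,1]^T$ there is an index $n<k\le2n$ such that each of these sequences $a$ satisfies
\[
|\E_{\mu_k}a-\E_{\nu_k}a|\le\frac{\ln F+6/\delta}{(1-2\delta)\ln n}.
\]
\end{lemma}

\begin{proof}
Write $S_k(b)=\sum_{j\ne k}b_j/(k-j)$, and let $b\in[\delta,1-\delta]^T$. The rational function $\prod_j(1+b_j/(t-j))$ equals $1+t^{-1}\sum_jb_j+O(t^{-2})$ at infinity. Summing its residues gives
\[
\sum_{k=1}^Tb_k\prod_{j\ne k}\Bigl(1+\frac{b_j}{k-j}\Bigr)=\sum_{k=1}^Tb_k\le T.
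\]
Every factor in parentheses is at least $\delta$. When $1+u\ge\delta$ we have $\ln(1+u)\ge u/(1+u)\ge u-u^2/\delta$. Since $\sum_{j\ne k}(k-j)^{-2}<4$, the $k$th product is at least $\exp(S_k(b)-4/\delta)$. Using $b_k\ge\delta$, we obtain
\[
\sum_{k=1}^T\exp(S_k(b))\le Te^{4/\delta}/\delta.
\]

Add to our collection the complement $1-a$ of each sequence. Sum the last inequality over the $2F$ sequences $b=\delta+(1-2\delta)a$, and average over the $n$ middle indices. For some middle $k$, all these sequences satisfy $S_k(b)\le\ln(6F/\delta)+4/\delta$. By~\eqref{eq:harmonic},
\[
(1-2\delta)S_k(a)\le S_k(b)+\delta
\quad\text{and}\quad
H_{k-1}(\E_{\mu_k}a-\E_{\nu_k}a)\le S_k(a)+1.
\]
As $\ln(6/\delta)+\delta+1\le2/\delta$, this gives the stated bound on $\E_{\mu_k}a-\E_{\nu_k}a$. The complements give the other sign. \qed
\end{proof}

\begin{lemma}\label{lem:bridge}
Fix $\rho>2$ and $\theta>\rho/(\rho-2)$. There is $T=O(d^\theta)$ such that, in every unconditional norm on $\R^d$, any $T$ points with pairwise distances at most $1$ have a $\rho$-bridge with $|W|=O(\log(2d))$.
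\end{lemma}

\begin{proof}
Since $2/(1-1/\theta)<\rho$, we can choose $0<\delta\le1/4$ such that
\[
\eta=\frac1{(1-2\delta)\theta}+2\delta
\quad\text{satisfies}\quad\eta<1\quad\text{and}\quad\frac{2+4\delta}{1-\eta}\le\rho.
\]
Translate so that $z_1=0$, and rescale the axes so that the standard basis vectors have norm $1$. Then $\|v\|_\infty\le\|v\|\le\|v\|_1$. Round each coordinate of $z_j$ toward zero to the grid
\[
G=\{0\}\cup\{\pm(1-\delta)^q:q=0,1,\dots,\lceil\delta^{-1}\ln(d/\delta)\rceil\}.
\]
The rounded point satisfies $|z_j-\hat z_j|\le\delta|z_j|+\delta/d$ coordinatewise, so $\|z_j-\hat z_j\|\le2\delta$.

For each coordinate $c$ and each $g\in G$, take the sequence of indicators of $\hat z_j(c)\le g$. There are $F=O(d\log(2d))$ such sequences. Let $n=\lceil C_0d^\theta\rceil$ for a large constant $C_0$. Then the bound of Lemma~\ref{lem:balance} is at most $\eta-\delta$. Let $k$ be the index it provides. By Hoeffding's inequality, there are $O(\delta^{-2}\log(2F))$ draws from $\nu_k$ whose empirical distribution $\nu$ preserves all $F$ means within $\delta$. Let $W$ consist of the points $z_j$ so drawn.

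Let $Z=\hat z_j$ for $j\sim\mu_k$, and let $Z'=\hat z_j$ for $j\sim\nu$. In every coordinate their distribution functions differ by at most $\eta$. Take $x,y$ as in the definition of a bridge. If $x_c\le y_c$, then
\[
\E|x_c-Z_c|+\E|y_c-Z'_c|
\ge\int_{x_c}^{y_c}\bigl(\Pr[Z_c>t]+\Pr[Z'_c\le t]\bigr)\,dt
\ge(1-\eta)|x_c-y_c|.
\]
The case $x_c>y_c$ is symmetric. The norm is unconditional and convex, so
\[
(1-\eta)\|x-y\|\le\E\|x-Z\|+\E\|y-Z'\|\le2+4\delta.
\]
Hence $\|x-y\|\le\rho$. \qed
\end{proof}

We apply Lemma~\ref{lem:bridge} with slightly smaller values of $\rho$ and $\theta$. This absorbs the factor $1+\delta$ of Lemma~\ref{lem:reduction} and the factor $w=O(\log(2d))$, and gives the following theorem.

\begin{theorem}\label{thm:upper}
Fix $\rho>2$ and $\theta>\rho/(\rho-2)$. For every unconditional norm on $\R^d$, every $N$ and every known $\alpha$, a deterministic algorithm maintains a $\rho$-approximation of $\Dia(P_N)$ with $O(d^\theta\log(2\alpha))$ time-stamped input points. The hidden constant depends only on $\rho$ and $\theta$.
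\end{theorem}

\section{The Lower Bound for the Diameter Problem}
\label{sec:lower}

One construction serves for all our lower bounds. Its constants are integers $1\le L\le R$ and a small $\delta>0$. Put $\eta=L/R$. We fit about $d^{1/\eta}$ groups of points into $d$ coordinates, and show that an algorithm must remember when each group arrived. Set
\[
D=\lceil d^{1/\eta}\rceil,\quad M=2^{10}dD,\quad\Lambda=50RMD,\quad K=\lceil2(R+1)/\delta\rceil.
\]
An integer $B\le d$ is chosen below.

\medskip\noindent\textbf{Names and labels}.
The groups are the $T=B^R$ strings in $\{0,\dots,B-1\}^R$. We identify them with $0,\dots,T-1$ in lexicographic order. Let $i_{<h}$ and $i_{\le h}$ denote the prefixes of $i$ of lengths $h-1$ and $h$. Let $h(i,j)$ be the first position where $i$ and $j$ differ, and put $h(i,i)=R$.

Every nonempty prefix $v$ has a \emph{name} $\sigma(v)\in[\Lambda]$. A \emph{label} is a pair $f=(i,a)$ with $a\in[\Lambda]^R$, which we view as a guess of the names of the prefixes of $i$. The \emph{true label} $f_i$ has $a_h=\sigma(i_{\le h})$ for all $h$. A label is \emph{false} if $a_h\ne\sigma(i_{\le h})$ for all $h$. For $f=(i,a)$ and a group $j$, define
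\[
\sgn(f,j)=
\begin{cases}
+1&\text{if $i<j$ and $a_h=\sigma(i_{\le h})$ for $h=h(i,j)$},\\
-1&\text{otherwise}.
\end{cases}
\]

\noindent\textbf{Coordinates}.
There are $d^{O(1)}$ labels, prefixes and names. Fix a family of $\Theta(\log d)$ maps from these objects to $[K]$ such that any two distinct objects collide under at most a $2/K$ fraction of the maps. A random family works, by Hoeffding's inequality and a union bound, and its size can be fixed independently of $B$.

The coordinates are the cells of a table. There is a row $r=(J,\varphi)$ for each map $\varphi$ and each of the $R$ cyclic shifts $J$ of $\{1,\dots,L\}$ in $[R]$. This gives $m=\Theta(\log d)$ rows. In row $r$, the label $f=(i,a)$ \emph{owns} the cell in column
\[
c_r(f)=\Bigl(\varphi(f),\ \bigl(\varphi(i_{<h}),\,i_h,\,\varphi(a_h)\bigr)_{h\in J}\Bigr).
\]
A row has $K(K^2B)^L$ cells. We take the largest $B$ for which the table has at most $d$ cells. Then
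\begin{equation}\label{eq:T}
T=\Theta\bigl((d/\log d)^{1/\eta}\bigr)\qquad\text{and}\qquad T\le D.
\end{equation}
Cells that no label owns, and any further coordinates needed to reach dimension $d$, are \emph{unused}. All our points vanish there.

\medskip\noindent\textbf{Points}.
Each group $j$ has a \emph{carrier} $z_j$. Consider a used cell in row $(J,\varphi)$ and column $(g,(u_h,b_h,w_h)_{h\in J})$. Find the smallest $h\in J$ such that
\[
u_h=\varphi(j_{<h})\qquad\text{and}\qquad(b_h\ne j_h\text{ or }h=R).
\]
If there is none, the entry of $z_j$ is $0$. Otherwise the entry is $+1$ when $b_h<j_h$ and $w_h=\varphi(\sigma(j_{<h}b_h))$, and $-1$ in all other cases. If $b_h<j_h$, then $j_{<h}b_h$ is a prefix only of groups before $j$. Therefore
\begin{equation}\label{eq:late}
\text{for $j\le i$, the carrier $z_j$ does not depend on the names of the prefixes of $i$.}
\end{equation}

For $f=(i,a)$ and a group $j$, call a row $(J,\varphi)$ \emph{informative} if $h(i,j)\in J$. Exactly an $\eta$ fraction of the rows is informative. The \emph{ideal value} for $(f,j)$ is $\sgn(f,j)$ in informative rows and $0$ in the others.

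\begin{lemma}\label{lem:gadget}
Two distinct labels own the same cell in at most a $\delta$ fraction of the rows. For every $f$ and $j$, the entry of $z_j$ in the cell of $f$ is the ideal value in all but a $\delta$ fraction of the rows.
\end{lemma}

\begin{proof}
The first claim holds because the column contains $\varphi(f)$. For the second, let $f=(i,a)$ and $h^*=h(i,j)$. Consider the $R$ pairs $(i_{<h},j_{<h})$ and the pair $(a_{h^*},\sigma(i_{\le h^*}))$. In all but a $2(R+1)/K\le\delta$ fraction of the rows, $\varphi$ separates each of these pairs whose members differ. In such a row, the condition on $h$ in the definition of $z_j$ holds exactly for $h=h^*$. The entry is thus $0$ if $h^*\notin J$, and $\sgn(f,j)$ otherwise. \qed
\end{proof}

For a label $f=(i,a)$ and a sign $\chi$, the \emph{marked point} $x^\chi(f)$ is obtained from its carrier $z_i$ by a change on the cells of $f$. The change depends on the norm and is specified later. It is determined by $f$ and $\chi$.

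A set is \emph{quiet} if, for some $i$, it consists of $x^+(f_i)$, some carriers $z_j$ with $j>i$, and some points $x^-(j,a)$ with $j>i$ and false labels. We regard a carrier as its own carrier. The definition of $\sgn$ gives the following property.
\begin{quote}
(Q) Distinct marked points of a quiet set have distinct labels. If $x^\chi(f)$ is in the set and another point of the set has carrier $z_j$, then $\sgn(f,j)=\chi$.
\end{quote}

\begin{lemma}\label{lem:hide}
Let $V$ be the diameter or the $1$-center radius. Suppose that $V\le V_0$ on every quiet set, that $V\ge V_1$ on every set containing a pair $x^-(f),x^+(f)$, and that $\rho V_0<V_1$. If $d$ is large and $d^{4/\eta+3}\le N\le2^d$, then every randomized $\rho$-approximation of $V(P_N)$ uses $\Omega(T\log N)$ bits.
\end{lemma}

\begin{proof}
Let $\lambda=\lfloor\frac12\log N\rfloor$, and suppose that the algorithm uses $S$ bits. We may assume $S\le T\lambda$, so that $S\le2^{-10}M$.

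Choose the following independently and uniformly: all names, an \emph{offset} $t_i\in\{0,\dots,2^\lambda-1\}$ for each $i\le T-2$, and $M$ guesses $a\in[\Lambda]^R$ for each such $i$. The stream begins with slots $0,\dots,T-2$. Slot $i$ consists of $t_iM$ copies of $z_i$, then the $M$ points $x^-(i,a)$, and then $(2^\lambda-t_i-1)M$ copies of $z_{i+1}$. The total length is at most $DM\sqrt N<N$. Let $Y$ be the memory after the last slot. With probability at least $1-TMR/\Lambda\ge0.98$, all guessed labels are false.

\emph{Planting.} Fix $i$. In the \emph{planted} distribution, we pick one of the $M$ guesses of slot $i$ uniformly and use it as the names of the prefixes of $i$. The slot then contains $x^-(f_i)$. We claim that, for any fixed offsets and random bits, the laws of $(Y,\sigma)$ in the original and planted distributions are within total variation distance $0.02$.

Fix also all other names and the guesses of all other slots. Let $a^1,\dots,a^M$ be the guesses of slot $i$, and let $Y'$ be the memory just after them. By~\eqref{eq:late}, $Y'$ is the same function of $a^1,\dots,a^M$ in both distributions. The guesses are independent, so $\sum_qI(Y';a^q)\le S$. By Pinsker's inequality and concavity, for uniform $q$ the pair $(Y',a^q)$ is within distance $\sqrt{S\ln2/(2M)}<0.02$ of $Y'$ paired with an independent uniform vector. These are the two laws of $Y'$ together with the names of the prefixes of $i$. That pair determines $(Y,\sigma)$, which proves the claim.

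\emph{Decoding.} Suppose that we know $Y$, $\sigma$, the random bits, and the $b-1$ leading bits of $t_i$. Let $v$ be the $\lambda$-bit number formed by these bits, a one, and zeros. Bit $b$ of $t_i$ is one exactly when $t_i\ge v$. Continue the stream with copies of $x^+(f_i)$ until the window starts at position $vM+1$ of slot $i$. Guess that the bit is one if the output is at least $V_1$, and zero otherwise.

If $t_i<v$, the copies of $z_i$ and the guesses of slot $i$ have expired. The window is then quiet with probability at least $0.98$, so we are right with probability at least $2/3-0.02$. If $t_i\ge v$, all guesses of slot $i$ are alive. In the planted distribution the window contains $x^-(f_i)$ and $x^+(f_i)$, so we are right with probability at least $2/3$. By the claim, we are right with probability at least $2/3-0.02$ in the original distribution.

Thus each bit of each offset can be predicted from $Y$, $\sigma$, the random bits and the preceding bits with probability more than $0.64$. The binary entropy of $0.64$ is less than $0.95$. Fano's inequality and the chain rule give $S\ge(T-1)\lambda/20$. \qed
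\end{proof}

Now we choose the norm. Let $\|v\|$ be the maximum of the absolute values of the unused coordinates and of the quantities
\begin{equation}\label{eq:norm}
\frac1m\sum_r|v(r,c_r(e))|\qquad\text{over all labels }e.
\end{equation}
This norm is unconditional and does not depend on the names. We obtain $x^\chi(f)$ by overwriting the cells of $f$ in its carrier with $\chi$.

\begin{lemma}\label{lem:gap}
In this norm $\|x^+(f)-x^-(f)\|=2$. If $\eta\le1/3$, every quiet set has diameter at most $1-\eta+8\delta$.
\end{lemma}

\begin{proof}
For the first claim take $e=f$. For the second, let $p,p'$ be distinct points of a quiet set, and consider~\eqref{eq:norm} for $v=p-p'$. All entries of $v$ have absolute value at most $2$.

Suppose that $e$ is the label of neither point. By Lemma~\ref{lem:gadget}, in all but a $4\delta$ fraction of the rows, both points have their carrier's ideal value in the cell of $e$. Each ideal value is nonzero in an $\eta$ fraction of the rows. So the average is at most $2\eta+8\delta\le1-\eta+8\delta$.

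Otherwise, say $p=x^\chi(e)$. By (Q) and Lemma~\ref{lem:gadget}, outside a $2\delta$ fraction of the rows, the entry of $p'$ is $\chi$ in informative rows and $0$ in the others. So the average is at most $1-\eta+4\delta$. \qed
\end{proof}

Here and in the two later uses of the construction, all nonzero distances lie between $\Omega(1/m)$ and $O(1)$. After scaling, we may take $\alpha=d$.

\begin{theorem}\label{thm:lower}
Fix $2<\rho<3$ and $0<\theta<\rho/(\rho-2)$, and let $C=4\rho/(\rho-2)+3$. For every large $d$ there is an unconditional norm on $\R^d$ such that, for $\alpha=d$ and $d^C\le N\le2^d$, every randomized $\rho$-approximation of $\Dia(P_N)$ uses at least $d^\theta\log N$ bits.
\end{theorem}

\begin{proof}
Choose a rational $\eta$ with $1-2/\rho<\eta<\min\{1/3,1/\theta\}$, and then $\delta$ with $\rho(1-\eta+8\delta)<2$. Lemmas~\ref{lem:hide} and~\ref{lem:gap} give $\Omega(T\log N)$ bits. By~\eqref{eq:T}, $T/d^\theta$ tends to infinity. \qed
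\end{proof}

\section{The 1-Center and Diameter Problems in a Mixed Norm}
\label{sec:mixed}

The norm of Section~\ref{sec:lower} was made for the construction. We now use the standard norm $\ell_1(\ell_\infty)$ on $m\times\lfloor d/m\rfloor$ tables, normalized as
\[
\|v\|=\frac1m\sum_r\max_c|v(r,c)|.
\]
We obtain $x^\chi(f)$ by overwriting the cells of $f$ with $3\chi$. Then $\|x^+(f)-x^-(f)\|=6$, so a set containing both points has $1$-center radius at least $3$.

\begin{lemma}\label{lem:mixed}
Every quiet set has diameter at most $3-\eta+18\delta$. If $R=L=1$, its $1$-center radius is at most $1+2\delta$.
\end{lemma}

\begin{proof}
Take two distinct points with carriers $z_j$ and $z_{j'}$. Call a row \emph{good} if their marked cells, where present, are different, and in each marked cell the other point has the ideal value. By Lemma~\ref{lem:gadget}, all but a $3\delta$ fraction of the rows are good. Since $h(j,j')=h(j',j)$, the two marks have the same informative rows, namely those with $h(j,j')\in J$.

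In a good row, the points differ by at most $2$ in every unmarked cell. By (Q), they differ in a marked cell by $2$ if the row is informative and by $3$ otherwise. In any row they differ by at most $6$. This proves the first claim.

Let $R=L=1$, and let $x^+(f_i)$ belong to the quiet set. Call the cell of a label $(b,a)$ in row $(J,\varphi)$ \emph{named} if $\varphi(a)=\varphi(\sigma(b))$. This depends only on the cell. The carrier $z_j$ is $+1$ on the named cells with $b<j$, and $-1$ on all other used cells. Define a center $o$ to be $2$ on the cells of $f_i$, $0$ on the other named cells, and $-2$ on the remaining used cells.

The point $x^+(f_i)$ and all carriers $z_j$ with $j>i$ differ from $o$ by at most $1$ in every cell. Consider a point $x^-(j,a)$ with $j>i$ and a false label. It differs from $o$ by at most $1$ in every cell, except that the difference is $3$ in its marked cell when that cell is named. This happens in at most a $\delta$ fraction of the rows. \qed
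\end{proof}

\begin{theorem}\label{thm:mixed}
Fix $2<\rho<3$, and let $C$ be as in Theorem~\ref{thm:lower}. Let $d$ be large, $\alpha=d$ and $d^C\le N\le2^d$. Each of the following holds in $\ell_1(\ell_\infty)$ on $m\times\lfloor d/m\rfloor$ tables, for a suitable $m=\Theta(\log d)$.\\
a) Every randomized $\rho$-approximation of the $1$-center radius uses $\Omega(d\log N/\log d)$ bits.\\
b) For fixed $0<\theta<\rho/(3(\rho-2))$, every randomized $\rho$-approximation of the diameter uses at least $d^\theta\log N$ bits.
\end{theorem}

\begin{proof}
For a), take $R=L=1$ and $\delta$ with $\rho(1+2\delta)<3$. For b), take a rational $\eta$ with $3-6/\rho<\eta<\min\{1,1/\theta\}$, and $\delta$ with $\rho(3-\eta+18\delta)<6$. In both cases apply Lemmas~\ref{lem:hide} and~\ref{lem:mixed} and~\eqref{eq:T}. \qed
\end{proof}

For $N=2^d$, part a) requires $\Omega(d^2/\log d)$ bits. On the same streams, Kim's algorithm achieves $3+\eps$ with $O(d\log d)$ bits for every fixed $\eps>0$.

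\section{The Diameter Problem in Matrix Norms}

Comparing single coordinates is no longer enough for matrix norms, but polynomial memory still suffices for every factor above $2$. Part a) of the next theorem is proved in Appendix~A, and part b) in Appendix~B.

\begin{theorem}\label{thm:matrix}
Fix $2<\rho<3$.\\
a) For every unitarily invariant norm on $d\times d$ matrices, $d\ge2$, and every known $\alpha$, a deterministic algorithm maintains a $\rho$-approximation of $\Dia(P_N)$ with $d^{O(1/(\rho-2))}\log(2\alpha)$ time-stamped input points. The constant in the exponent is absolute.\\
b) Fix $0<\theta<\rho/(3(\rho-2))$, and let $C$ be as in Theorem~\ref{thm:lower}. For large $d$, $\alpha=d$ and $d^C\le N\le2^d$, every randomized $\rho$-approximation of $\Dia(P_N)$ in the spectral norm uses at least $d^\theta\log N$ bits.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{annrw}
A.~Andoni, H.~L. Nguyen, A.~Nikolov, I.~Razenshteyn, and E.~Waingarten.
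Approximate near neighbors for general symmetric norms.
In {\em Proc. 49th STOC}, 2017.

\bibitem{bhatia}
R.~Bhatia.
{\em Matrix Analysis}. Springer, 1997.

\bibitem{blank}
L.~Blank, S.~Cabello, M.~Hajiaghayi, R.~Krauthgamer, S.~Mahabadi, A.~Nusser, J.~M. Phillips, and J.~Sauer.
The expiration streaming model: Diameter, $k$-center, counting, sampling, and friends.
arXiv:2509.07587.

\bibitem{cs}
T.~M. Chan and B.~S. Sadjad.
Geometric optimization problems over sliding windows.
{\em Int. J. Comput. Geom. Appl.}, 16(2--3):145--158, 2006.

\bibitem{css}
V.~Cohen-Addad, C.~Schwiegelshohn, and C.~Sohler.
Diameter and $k$-center in sliding windows.
In {\em Proc. 43rd ICALP}, 2016.

\bibitem{cotlar}
M.~Cotlar.
A unified theory of Hilbert transforms and ergodic theorems.
{\em Rev. Mat. Cuyana}, 1:105--167, 1955.

\bibitem{fkz}
J.~Feigenbaum, S.~Kannan, and J.~Zhang.
Computing diameter in the streaming and sliding-window models.
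{\em Algorithmica}, 41(1):25--41, 2004.

\bibitem{ghm-meb}
J.~Giliberti, M.~Hajiaghayi, and M.~Monemizadeh.
Minimum enclosing balls in high dimensions: Optimal approximation across models.
arXiv:2612.12054, 2026.

\bibitem{ghm-k}
J.~Giliberti, M.~Hajiaghayi, and M.~Monemizadeh.
Optimal bounds for sliding-window $k$-center.
arXiv:2612.12019, 2026.

\bibitem{gk}
I.~C. Gohberg and M.~G. Krein.
{\em Theory and Applications of Volterra Operators in Hilbert Space}. AMS, 1970.

\bibitem{james}
R.~C. James.
Weak compactness and reflexivity.
{\em Israel J. Math.}, 2:101--119, 1964.

\bibitem{kim}
S.-S. Kim.
Computing Euclidean $k$-center over sliding windows.
arXiv:2001.01035, 2020.

\bibitem{mnsw}
P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson.
On data structures and asymmetric communication complexity.
{\em J. Comput. Syst. Sci.}, 57(1):37--49, 1998.

\bibitem{zygmund}
A.~Zygmund.
{\em Trigonometric Series}, 2nd edition. Cambridge University Press, 1959.

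\end{thebibliography}

\appendix
\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Bridges in Unitarily Invariant Norms}

Write $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$. Let $\mathcal Hu(t)=\frac1\pi\,\mathrm{p.v.}\!\int u(s)/(t-s)\,ds$ be the Hilbert transform, applied to matrices entrywise. We use three classical facts about scalar functions~\cite{zygmund,cotlar}. The operator $\mathcal H$ is bounded on $L_p(\R)$ for $1<p<\infty$. It is an isometry on $L_2(\R)$. For $u,v\in L_p(\R)$ with $2<p<\infty$, it satisfies Cotlar's identity
\[
\mathcal Hu\cdot\mathcal Hv=uv+\mathcal H(u\cdot\mathcal Hv+\mathcal Hu\cdot v).
\]

\begin{lemma}\label{lem:hilbert}
Let $X_1,\dots,X_T$ and $Y_1,\dots,Y_T$ be $d\times d$ matrices of spectral norm at most $1$, with $d\ge2$. If each $X_j$ has rank at most $q$ and each $Y_k$ has rank at most $r$, then
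\[
\Bigl|\sum_{j\ne k}\frac{\langle Y_k,X_j\rangle}{j-k}\Bigr|=O(T\min\{q,r\}\log d).
\]
\end{lemma}

\begin{proof}
For a matrix-valued function put $\|u\|_p=(\int\operatorname{tr}|u(t)|^p\,dt)^{1/p}$. We first recall the proof of the known bound $\|\mathcal Hu\|_p\le p\|u\|_p$ for $p=2,4,8,\dots$. Let $c_p$ be the best constant for functions with symmetric values. It is finite, and $c_2=1$. Cotlar's identity, applied entrywise, gives
\[
(\mathcal Hu)^2=u^2+\mathcal H(u\cdot\mathcal Hu+\mathcal Hu\cdot u).
\]
H\"older's inequality yields $c_{2p}^2\le1+2c_pc_{2p}$. Hence $c_{2p}\le2c_p+1$, and $c_p\le p-1$ by induction. The bound extends to all matrices by passing to $\bigl(\begin{smallmatrix}0&u\\u^{\mathsf T}&0\end{smallmatrix}\bigr)$.

The kernel $1/(j-k)$ is antisymmetric, so we may assume $r\le q$. Let $u=X_j$ on $[j,j+1)$ and $v=Y_k$ on $[k,k+1)$, with both functions zero elsewhere. Choose a power of two $p\ge2$ with $d^{1/p}\le2$ and $p=O(\log d)$. By H\"older's inequality,
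\[
\Bigl|\int\langle v,\mathcal Hu\rangle\Bigr|\le(Tr)^{1-1/p}\,p\,(Td)^{1/p}\le2pTr.
\]
On the other hand, $\pi\int\langle v,\mathcal Hu\rangle=\sum_{j,k}\omega(k-j)\langle Y_k,X_j\rangle$. Here $\omega(0)=0$ by antisymmetry, and for $l\ne0$,
\[
\omega(l)=\int_0^1\!\!\int_0^1\frac{ds\,dt}{l+t-s}=\frac1l+O(l^{-2}).
\]
Since $|\langle Y_k,X_j\rangle|\le r$, the error terms add up to $O(Tr)$. \qed
\end{proof}

\begin{lemma}\label{lem:matrixbridge}
For $0<\eps\le1$ and $d\ge2$ there is $T=d^{O(1/\eps)}$ such that, in every unitarily invariant norm, any $T$ matrices with pairwise distances at most $1$ have a $(2+\eps)$-bridge.
\end{lemma}

\begin{proof}
Translate so that $z_1=0$. Suppose that for some $1<k<T$, the convex hulls of $z_1,\dots,z_{k-1}$ and of $z_{k+1},\dots,z_T$ are within distance $\eps$. Since balls are convex, $k$ and $W=\{z_{k+1},\dots,z_T\}$ form a $(2+\eps)$-bridge. If there is no such $k$, separation gives matrices $g_k$ of dual norm at most $1$ with
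\begin{equation}\label{eq:james}
\langle g_k,z_j-z_i\rangle\ge\eps\qquad\text{whenever }i<k<j.
\end{equation}
We show that this forces $T\le d^{O(1/\eps)}$.

By von Neumann's theorem~\cite{bhatia}, the norm is a symmetric norm $\Phi$ of the vector of singular values, and its dual is given in the same way by the dual norm $\Phi^*$. Normalize so that $\Phi(e_1)=\Phi^*(e_1)=1$. Let $s_1\ge\dots\ge s_d\ge0$ with $\Phi(s)\le1$. Define the \emph{profile} $a$ of $s$ by letting $a_l$ be the least power of two that is at least $\max\{s_{2^{\lfloor\log l\rfloor}},1/d\}$. Then
\[
s_l\le a_l\le2(s_{\lceil l/2\rceil}+1/d),
\]
so $\Phi(a)\le6$. A profile is determined by a nonincreasing sequence of at most $1+\log d$ terms, taken from at most $1+\log d$ values. So there are at most $4d^2$ profiles. The same holds for $\Phi^*$.

We can therefore select $3n$ indices, where $n=\lfloor(T-2)/(48d^4)\rfloor$, on which the $z_k$ have a common profile $a$ and the $g_k$ have a common profile $b$. We may assume $n\ge2$. Renumber these indices $1,\dots,3n$, and replace $g_k$ by zero unless $n<k\le2n$. By~\eqref{eq:harmonic}, \eqref{eq:james} and $|\langle g_k,z_j\rangle|\le1$,
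\[
\Gamma:=\sum_{j\ne k}\frac{\langle g_k,z_j\rangle}{j-k}\ge n(\eps\ln n-1).
\]

Put $a_{d+1}=b_{d+1}=0$. In a singular value decomposition of $z_j$, divide the $l$th singular value by $a_l$ for $l\le q$, and set the others to zero. The resulting matrix $z_j^{(q)}$ has spectral norm at most $1$ and rank at most $q$, and $z_j=\sum_q(a_q-a_{q+1})z_j^{(q)}$. Decompose $g_k$ in the same way using $b$. Lemma~\ref{lem:hilbert} gives
\[
\Gamma\le O(n\log d)\sum_{q,r}(a_q-a_{q+1})(b_r-b_{r+1})\min\{q,r\}.
\]
The sum equals $\sum_la_lb_l\le\Phi(a)\Phi^*(b)\le36$. Hence $\eps\ln n=O(\log d)$, and $T\le d^{O(1/\eps)}$. \qed
\end{proof}

Theorem~\ref{thm:matrix}~a) follows from Lemmas~\ref{lem:reduction} and~\ref{lem:matrixbridge} with $w=T$, $\eps=(\rho-2)/2$ and $\delta=(\rho-2)/6$.

\subsection{The Lower Bound in the Spectral Norm}

We index the rows and columns of a $d\times d$ matrix by the $d$ coordinates of Section~\ref{sec:lower}. The carrier of group $j$ is now $\frac12\operatorname{diag}(z_j)$. Let $u_f$ be the unit vector with entries $1/\sqrt m$ on the cells of $f$, and let $\kappa=3/(3-\eta)$. We obtain $x^\chi(f)$ from its carrier by setting the diagonal entries at the cells of $f$ to zero and adding $\chi\kappa u_fu_f^{\mathsf T}$. Then $\|x^+(f)-x^-(f)\|=2\kappa$.

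\begin{lemma}\label{lem:spectral}
Every quiet set has spectral diameter at most $1+6\sqrt{3\delta}$.
\end{lemma}

\begin{proof}
The difference of two distinct points is a diagonal matrix with entries in $[-1,1]$, plus at most two terms $\pm\kappa u_fu_f^{\mathsf T}$. Define the good rows of the table as in the proof of Lemma~\ref{lem:mixed}, and replace each $u_f$ by its restriction $\tilde u_f$ to the good rows. Since $\|u_f-\tilde u_f\|_2\le\sqrt{3\delta}$ and $\kappa\le3/2$, this changes the difference by at most $6\sqrt{3\delta}$ in norm.

The restricted vectors have disjoint supports, so the new matrix is block diagonal. Outside these supports it is diagonal with entries in $[-1,1]$. By (Q), its block on the support of $\tilde u=\tilde u_f$ is $\pm(\kappa\tilde u\tilde u^{\mathsf T}-A)$, where $A$ is diagonal with entry $1/2$ for informative rows and $0$ for the others. We have
\[
\tilde u^{\mathsf T}(I+A)^{-1}\tilde u\le(1-\eta)+\tfrac23\eta=1/\kappa.
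\]
The Cauchy--Schwarz inequality now gives $\kappa\tilde u\tilde u^{\mathsf T}\preceq I+A$. Hence $-\frac12I\preceq\kappa\tilde u\tilde u^{\mathsf T}-A\preceq I$, and each block has norm at most $1$. \qed
\end{proof}

Choose a rational $\eta$ with $3-6/\rho<\eta<\min\{1,1/\theta\}$. Then $2\kappa>\rho$, so $\rho(1+6\sqrt{3\delta})<2\kappa$ for small $\delta$. Lemmas~\ref{lem:hide} and~\ref{lem:spectral}, together with~\eqref{eq:T}, prove Theorem~\ref{thm:matrix}~b).

\end{document}
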